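# When Hyperbolic Geometry Helps Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the geometry of a representation affects the sample complexity of minimum-Lipschitz classification. We first show that the real line is a universal geometry. Any representation of a finite domain, in any metric space, can be replaced by one in $[0,1]$ whose distribution-free error is at most 35 times larger, for all targets and sample sizes at once. Similar reductions hold for a fixed input distribution and for every task on a tree. In particular, the exponential sample complexity separation recently claimed for trees does not hold.

We then prove a separation that does hold. There are $N$ points in four-dimensional hyperbolic space, and tasks on them that are learned exactly from $O(\log(1/\delta))$ samples, such that every Euclidean representation of dimension at most $cN^{1/64}$ has constant error on one of these tasks after $cN^{1/64}$ samples. Nothing is assumed about radius or distortion, and polynomial dependence on $N$ is best possible.

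## 1 Introduction

Hyperbolic space is widely used to represent taxonomies and other hierarchical data (Nickel and Kiela, 2017). The usual justification is that trees embed in it with low distortion (Sarkar, 2011; Sala et al., 2018). Rawal and Vishwanath (2026) asked for a statistical justification: does the geometry change the number of samples that a Lipschitz-regularized learner needs? They showed that embedding a depth-$R$ tree in a bounded subset of $\mathbb R^k$ forces Lipschitz constants $\exp(\Omega(R/k))$, and they inferred an exponential separation in sample complexity. However, their Euclidean sample bound concerns the class of all Lipschitz functions, while their hyperbolic bound concerns a finite class and a different learner. Their question therefore remains open.

In this work, both geometries use the same learning rule on the same tasks, and the designer may choose the best representation in each. The rule is the Lipschitz classifier of von Luxburg and Bousquet (2004), which interpolates the labels with the least possible Lipschitz constant. In the standard settings, no geometry improves substantially on a line. Hyperbolic space can still be far better than Euclidean space when the data contain a few prototypes from which all other points inherit their labels.

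**Contributions.**

- **Universality of the line:** no metric space beats $[0,1]$ by more than a constant factor in distribution-free error. This determines, up to constants, the best rate over all representations for every target class.
- **No exponential separation for trees:** one ordering of a tree competes with the tree metric on every task. A representation in $[0,1]$ attains the hyperbolic bound of Rawal and Vishwanath on their own protocol.
- **Hyperbolic separation:** on certain $N$-point subsets of $\mathbb H^4$ a constant number of samples suffices, while every Euclidean representation needs $N^{\Omega(1)}$ dimensions or $N^{\Omega(1)}$ samples. Volumetric bounds are vacuous beyond dimension $O(\log N)$.

**Organization.** Section 2 defines the model. Section 3 proves universality, Section 4 treats trees, and Section 5 proves the separation. Section 6 discusses earlier work.

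## 2 Model and Setup

This section defines the learning rule and records three elementary lemmas. Throughout, $V$ is a finite set, $[n]=\{1,\dots,n\}$, and $c,C$ are positive absolute constants.

**Definition 1 (Representation and task).** A *representation* is an injective map $\phi$ from $V$ to a metric space. We write $d$ for the induced metric on $V$. A *task* is a distribution $\mu$ on $V$ together with a target $g:V\to\{-1,+1\}$.

**Definition 2 (Lipschitz classifier).** Let $S$ consist of $n\ge1$ independent draws from $\mu$, and let $\Lambda$ be the Lipschitz constant of $g$ on $S$. Define
$$
f_S(x)\doteq\tfrac12\min_{z\in S}\big(g(z)+\Lambda d(x,z)\big)+\tfrac12\max_{z\in S}\big(g(z)-\Lambda d(x,z)\big).
$$
Its error is $\operatorname{err}_n(\phi;\mu,g)\doteq\Pr[g(X)f_S(X)\le0]$, where $X\sim\mu$ is independent of $S$.

Thus $f_S$ is the midpoint of the largest and smallest minimum-Lipschitz interpolants. If only one label occurs in $S$, it is constant. Otherwise it equals $\frac\Lambda2\big(d(x,S_-)-d(x,S_+)\big)$ clipped to $[-1,1]$, where $S_\pm$ are the two classes in the sample. Hence its sign is the nearest-neighbor rule (von Luxburg and Bousquet, 2004): *a point is classified correctly exactly when some sample point with its label is strictly closer than all sample points with the other label.* Resolving ties by a coin flip would change the error by at most a factor of two.

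**Remark on fixing the rule.** An unrestricted learner can invert a known representation. A comparison of known representations is therefore meaningful only for a restricted learning rule.

### 2.1 Orders and Label Changes

An *order* is a representation that places $V$ at equally spaced points of $[0,1]$. For a labeling $h$ and a multiset $U$, let $\operatorname{ch}(h;U)$ count the consecutive pairs with different labels when $U$ is sorted. Put $\operatorname{ch}(h)=\operatorname{ch}(h;V)$. An edge of a labeled tree is *cut* if its endpoints have different labels.

**Lemma 3 (Tours).** List the vertices of a labeled rooted tree in preorder. Then $\operatorname{ch}(h;U)$ is at most twice the number of cut edges in the union of the paths from $U$ to the root.

*Proof.* A depth-first walk of this union visits $U$ in preorder and uses each edge twice. It crosses a cut edge between consecutive elements with different labels. ∎

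**Lemma 4 (Error on the line).** For every order $\psi$, task $(\mu,g)$ and labeling $h$, with $X_1,\dots,X_{n+1}$ drawn independently from $\mu$,
$$
\operatorname{err}_n(\psi;\mu,g)\le\frac{2\,\mathbb E\operatorname{ch}(g;\{X_1,\dots,X_{n+1}\})}{n+1}\le\frac{2\operatorname{ch}(h)}{n+1}+4\mu(g\ne h).
$$

*Proof.* If $X_i$ is misclassified by the other $n$ points, it has a neighbor in the sorted list with the other label. Each change accounts for at most two such indices, so exchangeability gives the first inequality. Relabeling one point adds at most two changes, which gives the second. ∎

**Lemma 5 (Exposed points).** Let $x$ be positive and $b$ negative, with $\mu(x)=p\le\mu(b)$. Suppose $d(x,b)\le d(x,x')$ for every other positive $x'$ in the support of $\mu$. Then $x$ is misclassified with probability at least $(1-p)^n-(1-2p)^n$. This is at least $0.23$ for $p=1/(n+1)$, and at least $1/8$ for $p=1/(4n)$.

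*Proof.* The point $x$ is misclassified whenever $x\notin S$ and $b\in S$, which gives the bound. For $p=1/(n+1)$, it equals $(1-p)^n\big(1-(1-1/n)^n\big)\ge e^{-1}(1-e^{-1})$. For $p=1/(4n)$, it is at least $np(1-2p)^{n-1}\ge1/8$. ∎

## 3 Universality of the Line

We show that a tour of a minimum spanning tree retains the distribution-free value of any geometry. The main step is to show that a target cutting many edges of this tree was already hard in the original metric.

**Theorem 6 (Distribution-free universality).** For every representation $\phi$ there is an order $\psi$ such that, for all targets $g$ and all $n\ge1$,
$$
\sup_\mu\operatorname{err}_n(\psi;\mu,g)\le35\,\sup_\mu\operatorname{err}_n(\phi;\mu,g).
$$

*Proof.* Let $\psi$ be a preorder of a minimum spanning tree $\mathcal T$ of $(V,d)$. Constant targets have zero error, so suppose $g$ cuts $K\ge1$ edges of $\mathcal T$. By Lemmas 3 and 4, the left side is at most $\min\{1,4K/(n+1)\}$. Since $8/0.23<35$, it suffices to prove
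$$
\sup_\mu\operatorname{err}_n(\phi;\mu,g)\ge0.23\min\Big\{\frac{K}{2(n+1)},\frac13\Big\}.\tag{1}
$$

**Centers.** Let $b(x)$ be a nearest point to $x$ with the other label, and put $r(x)=d(x,b(x))$. Scan $V$ in nondecreasing order of $r$. If an existing center lies at distance less than $r(x)$ from $x$, call one such center $c(x)$. Otherwise make $x$ a center and put $c(x)=x$. In both cases $c(x)$ has the label of $x$, and $d(x,c(x))<r(x)$. Distinct centers satisfy
$$
d(x,x')\ge\max\{r(x),r(x')\}.\tag{2}
$$

**There are more than $K$ centers.** Form a multigraph on the centers with an edge $c(x)c(y)$ for each cut edge $xy$ of $\mathcal T$. We claim that it is a forest. A cycle would give a closed walk in $V$ made of distinct cut edges and of links joining their endpoints $z$ to $c(z)$. Let $xy$ be the longest of these cut edges. Each link has length less than $r(z)\le d(x,y)$.

Deleting $xy$ splits $\mathcal T$ into two parts, and the closed walk must cross between them a second time. No other tree edge crosses, so a link does. Replacing $xy$ by that link gives a lighter spanning tree, a contradiction.

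**A hard distribution.** By symmetry, assume there are $q\ge K/2$ positive centers. Choose $\min\{q,\lfloor(n+1)/2\rfloor\}$ of them. For each chosen $x$, put mass $1/(n+1)$ on $x$ and add the same mass to $b(x)$. Put the remaining mass on any negative point. By (2), Lemma 5 applies to every chosen center. Their total mass is at least the minimum in (1). ∎

The same proof identifies the best rate that any representation can achieve. For a target class $\mathcal G$, let $\operatorname{alt}(\mathcal G)$ be the minimum over orders of $\max_{g\in\mathcal G}\operatorname{ch}(g)$.

**Corollary 7 (Optimal rate over all geometries).** For every $\mathcal G$ and $n$,
$$
\frac1{18}\min\Big\{1,\frac{\operatorname{alt}(\mathcal G)}{n+1}\Big\}\le\inf_\phi\ \sup_{g\in\mathcal G,\ \mu}\operatorname{err}_n(\phi;\mu,g)\le\frac{2\operatorname{alt}(\mathcal G)}{n+1}.
$$

*Proof.* The upper bound is Lemma 4. For any $\phi$, Lemma 3 gives a target with $K\ge\operatorname{alt}(\mathcal G)/2$. Apply (1). ∎

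**One taxonomy versus two.** Subtree indicators of a rooted tree have $\operatorname{alt}\le2$, whatever the depth. Now classify items by two taxonomies with $s=m^R$ leaves each, so that $V=[s]^2$, and take the $2s$ row and column indicators as targets. In any order, each consecutive pair is a change for at least two targets. Hence $\operatorname{alt}\ge s-1$. This class has VC dimension at most two, yet the Lipschitz classifier needs $\Omega(m^R)$ samples in every geometry.

One might expect geometry to matter when the input distribution is fixed in advance. The next result limits this possibility too.

**Theorem 8 (Universality for a fixed distribution).** Fix $\phi$ and $\mu$. For a target $g$, write $\varepsilon_t=\operatorname{err}_t(\phi;\mu,g)$.

1. For each $n$ there is a random order $\psi$ such that, for every $g$,
$$\mathbb E_\psi\operatorname{err}_n(\psi;\mu,g)\le\frac8n\sum_{t=1}^n\varepsilon_t.$$
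2. There is a single random order $\psi$ with the following property. If $g$ satisfies $\varepsilon_t\le(A/t)^\alpha$ for all $t$, where $A\ge1$ and $0<\alpha<1$, then $\mathbb E_\psi\operatorname{err}_n(\psi;\mu,g)\le C_\alpha(A/n)^\alpha$ for all $n$. Here $C_\alpha$ depends only on $\alpha$.

The proof, in Appendix A, replaces the minimum spanning tree by a tree built from unlabeled samples.

## 4 Trees and the Refinement Protocol

The preceding results leave open families of tasks in which the input distribution is tied to the target. The refinement protocol of Rawal and Vishwanath is such a family. For trees, one order handles these families as well.

**Theorem 9 (One order for all tasks on a tree).** Suppose $\phi$ maps $V$ to vertices of a weighted tree with its path metric, or to the vertices of a convex polygon in $\mathbb H^2$. There is an order $\psi$ such that, for every task and all $n,t\ge1$,
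$$
\operatorname{err}_n(\psi;\mu,g)\le4\operatorname{err}_t(\phi;\mu,g)+\frac{4t}{n+1}.
$$

*Proof.* Draw sites $Z_1,\dots,Z_t$ independently from $\mu$. Assign each point of the ambient space to its nearest site, breaking ties by the least index, and let $h$ give it that site's label. Then $\mathbb E\mu(g\ne h)\le\operatorname{err}_t(\phi;\mu,g)$. By Lemma 4, it suffices to find one order for which always $\operatorname{ch}(h)\le2t$.

**Trees.** Use preorder. If $v$ is assigned to $Z_s$, so is every vertex between $v$ and $Z_s$. The cells are therefore connected, and at most $t-1$ edges are cut. Apply Lemma 3.

**Polygons.** Use the boundary order. The cells are disjoint convex sets, so two cells cannot appear in the pattern $abab$, as the corresponding diagonals would cross. A sequence on $t$ symbols with no such subsequence has at most $2t-1$ runs (Davenport and Schinzel, 1965). ∎

Thus error $\varepsilon$ from $t$ samples on the tree gives error $5\varepsilon$ from $\lceil4t/\varepsilon\rceil$ samples on the line, with no dependence on depth or branching. The polygon case covers the leaves of Sarkar's Delaunay embedding, since the Voronoi cell of each leaf there is a half-plane containing no other vertex.

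**The refinement protocol.** Here $V=[m]^R$, and a path $\theta\in[m]^R$ is unknown. An example consists of a uniform depth $i\in[R]$, a uniform leaf $v$ that agrees with $\theta$ before depth $i$, and a label. The label is $+1$ if $v_i=\theta_i$ and $-1$ otherwise, flipped with probability $\rho<1/2$. The learner sees $i$, the representation of $v$, and the label.

**Proposition 10 (Euclidean achievability).** Put $\beta=1-2\rho$, $q=16m/\beta$ and $\psi(v)=\sum_i(v_i-1)q^{-i}\in[0,1]$. For each depth $i$, let $f_i$ be any minimizer of the empirical absolute loss at that depth over $4q^i$-Lipschitz functions $[0,1]\to[-1,1]$. If
$$
n\ge C\,\frac{mR\log(mR/\delta)}{(1-2\rho)^2},
$$
then, with probability at least $1-\delta$, every $\operatorname{sign}f_i$ equals the noiseless label on the whole support at depth $i$.

The proof is in Appendix B.1. This matches the hyperbolic upper bound of Rawal and Vishwanath. The Lipschitz constants are exponential, as their theorem requires. They cost nothing statistically, because the support at depth $i$ has diameter at most $mq^{-i}$.

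## 5 Hyperbolic Achievability and Euclidean Lower Bound

Sections 3 and 4 show where to look for a separation: the input distribution should vary with the target, and the geometry should be richer than a tree. We use tasks in which three frequent examples pass their labels to everything else.

**Definition 11 (Prototype task).** A task is a *prototype task* for $\phi$ if there are three points, the prototypes, each of mass at least $1/6$, with the following property. Every support point is strictly closer to some prototype with its own label than to all support points with the other label.

**Theorem 12 (Hyperbolic separation).** For all integers $k,n_0\ge1$ there is a finite set $V\subset\mathbb H^4$, with inclusion map $\phi$, such that:

1. Every prototype task for $\phi$ is classified without error on its support after $n$ samples, with probability at least $1-3(5/6)^n$.
2. For every representation $\psi:V\to\mathbb R^k$ and every $n\le n_0$, one of these tasks has $\operatorname{err}_n(\psi;\mu,g)\ge1/32$.

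The set $V$ can be chosen to have at most $Ck^{61}n_0^3$ points. Alternatively, it can be chosen inside a ball of radius $C(k+\log n_0)$.

**Consequences and optimality.** With $N$ points we may take $k=n_0=\lfloor cN^{1/64}\rfloor$. Within a hyperbolic ball of radius $R$, we obtain an $e^{\Omega(R)}$ sample lower bound against all Euclidean dimensions up to $cR$.

Only the exponent of $N$ can be improved. In $\mathbb R^{N-1}$, the simplex with squared side lengths $1+\eta\,d(x,y)$, for small $\eta>0$, preserves all distance comparisons and hence all errors. After $12N$ samples, the expected unseen mass is at most $N/(en)<1/32$ in any representation. There is also no separation in the reverse direction, because a horosphere of $\mathbb H^{k+1}$ preserves all distance comparisons of $\mathbb R^k$.

Item 1 holds because the classifier is correct on the support once it has seen all three prototypes. Item 2 has three steps:

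1. **Construction.** We stack copies of a lattice so that prototypes in any level cut thin slabs out of every deeper level.
2. **Extraction.** A representation that learns all these slabs must contain an array of points obeying rigid distance comparisons.
3. **Dimension bound.** Each level of such an array requires a new Euclidean direction.

### 5.1 Construction

Fix integers $L\ge1$ and $T\ge2$, to be chosen later. Set
$$
P=(L+1)^2T^2,\qquad w=14P,\qquad M=1000\,n_0P^2,\qquad\Gamma=20000M^2.
$$
We use the upper half-space model $\mathbb R^3\times(0,\infty)$, in which
$$
\cosh d\big((\xi,y),(\xi',y')\big)=\frac{\|\xi-\xi'\|^2+y^2+y'^2}{2yy'}.
$$
Let $Q=\mathbb Z^3\cap[-40M,40M]^3$. For $x\in Q$ and a *level* $j\in\{0,\dots,L\}$, put $x^{(j)}\doteq(\Gamma^jx,\Gamma^{-j})$. Let $V$ consist of all these points. It has $(L+1)(80M+1)^3$ elements, all within distance $O(L\log M)$ of $0^{(0)}$.

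**Lemma 13 (Hyperbolic comparisons).** Let $i<j$ and $x,x',a,b\in Q$, with $x\ne x'$. Then:

1. If $\langle x,a\rangle>\langle x,b\rangle$, then $d(x^{(j)},a^{(i)})<d(x^{(j)},b^{(i)})$.
2. $d(x^{(j)},a^{(i)})<d(x^{(j)},x'^{(j)})$.

*Proof.* Squared norms in $Q$ are at most $4800M^2$, and inner products are integers. Item 1 follows from
$$
\|\Gamma^jx-\Gamma^ib\|^2-\|\Gamma^jx-\Gamma^ia\|^2\ge\Gamma^{2i}(2\Gamma-4800M^2)>0.
$$
Item 2 follows from
$$
2\cosh d(x^{(j)},a^{(i)})\le(19200M^2\Gamma^{2j}+2)\Gamma^{2j-1}<\Gamma^{4j}\le2\cosh d(x^{(j)},x'^{(j)}).\qquad∎
$$

**Slabs.** With all intervals taken in $\mathbb Z$, define
$$
B=(2M,3M]\times(0,M]\times(M,2M],\qquad U=(4M,5M]\times(0,M]\times(-16M,0].
$$
A *slice* of $B$ fixes $x_3$, and a *row* fixes $(x_2,x_3)$. Let $\mathbf e=(1,0,0)$. For $u\in U$, put
$$
W_u=\{x\in B:0<\langle x,u\rangle<x_1\},\qquad O_u=\{x\in B:\langle x,u\rangle\notin[0,x_1]\}.
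$$
We need two facts.

- **(S1)** If $x\in W_u$, then every other point of its row lies in $O_u$. Indeed, moving along a row changes $\langle x,u\rangle$ by more than $4M$, while first coordinates in $B$ are at most $3M$.
- **(S2)** For each $x\in B$ and each admissible $(u_1,u_2)$, some $u_3$ gives $u\in U$ and $x\in W_u$. Indeed, $\sigma=u_1x_1+u_2x_2$ lies in $(0,16M^2]$. The choice $u_3=1-\lceil\sigma/x_3\rceil$ lies in $(-16M,0]$ and gives $0<\langle x,u\rangle\le x_3<x_1$.

Let $U(x)$ be the set of $M^2$ vectors chosen in (S2).

**Tasks.** For $i<j$, $u\in U$ and $a\in B\cup(B-U)$, define the *labeling* $(i,j,a,u)$ as follows.

- Its positive points are $a^{(i)}$ and all $x^{(j)}$ with $x\in W_u$.
- Its negative points are $(a-u)^{(i)}$, $(a-\mathbf e+u)^{(i)}$ and all $x^{(j)}$ with $x\in O_u$.

All these vectors lie in $Q$. Other points of $V$ receive no mass and play no role. The inner product of $x$ with $a$ exceeds its inner products with $a-u$ and $a-\mathbf e+u$ by $\langle x,u\rangle$ and $x_1-\langle x,u\rangle$, respectively. Both differences are positive on $W_u$, and one is negative on $O_u$. By Lemma 13, any distribution on the listed points that gives each of the three level-$i$ points mass at least $1/6$ defines a prototype task.

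### 5.2 From Learning to Distance Comparisons

**Definition 14 (Array).** An *$(L,T)$-array* consists of points $p_{j,t}\in\mathbb R^k$, for $0\le j\le L$ and $t\in[T]$, such that for all $i<j$ and all $t$:

- **(A1)** $\|p_{j,t}-p_{i,s}\|<\|p_{j,t}-p_{j,t'}\|$ for all $s$ and all $t'\ne t$.
- **(A2)** $\|p_{j,t}-p_{i,s}\|$ is decreasing in $s$.

**Lemma 15 (Extraction).** Let $n\le n_0$. If $\psi:V\to\mathbb R^k$ has $\operatorname{err}_n<1/32$ on every prototype task for $\phi$, then $\psi(V)$ contains an $(L,T)$-array.

*Proof.* Write $D(v,v')=\|\psi(v)-\psi(v')\|$, and fix $i<j$. Say that $(a,u)$ *serves* $x\in W_u$ if
$$D(x^{(j)},a^{(i)})<D(x^{(j)},z)$$
for every negative point $z$ of the labeling $(i,j,a,u)$. For $x\in B$, let $y(x)$ minimize $D(x^{(j)},y^{(j)})$ over the points $y$ in the slice of $x$ with $|y_2-x_2|>w$. Such points exist since $M>2w+1$. Note that $y(x)$ does not depend on $a$ or $u$.

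**Few points are unserved.** Call $x\in W_u$ *bad* for $(a,u)$ if it is not served and $y(x)\in O_u$. We claim that each slice has fewer than $2nw$ bad points.

Suppose otherwise. By (S1), the bad points of a slice have distinct second coordinates. We can therefore choose $n$ of them whose second coordinates differ pairwise by more than $w$. For each chosen $x$, let $b(x)$ be a negative point of the labeling that is $D$-nearest to $x^{(j)}$. Since $x$ is not served,
$$D(x^{(j)},b(x))\le D(x^{(j)},a^{(i)}).$$
For every other chosen $x'$,
$$
D(x^{(j)},b(x))\le D(x^{(j)},y(x)^{(j)})\le D(x^{(j)},x'^{(j)}).
$$
Give each prototype mass $1/6$. For each chosen $x$, put mass $1/(4n)$ on $x^{(j)}$ and add the same mass to $b(x)$. This is a prototype task. By Lemma 5, its error under $\psi$ is at least $\frac14\cdot\frac18$, a contradiction.

**Most comparisons are correct.** Fix $h\in B$. Draw $x$ uniformly from $B$, and then $u$ uniformly from $U(x)$. There are $M^5$ equally likely pairs.

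If $y(x)\notin O_u$, then $|\langle y(x)-x,u\rangle|\le3M$. The vector $y(x)-x$ has third coordinate zero and second coordinate larger than $w$ in absolute value. Given $x$ and $u_1$, at most $6M/w+1$ values of $u_2$ satisfy this inequality. Hence
$$
\Pr[y(x)\notin O_u]\le\frac7w=\frac1{2P}.
$$
Now take either $a=h$ or $a=h-u$. In each case $a$ is determined by $u$, so we can sum the claim over all $u\in U$ and all $M$ slices:
$$
\Pr[x\text{ is bad for }(a,u)]\le\frac{16M^3\cdot M\cdot2nw}{M^5}<\frac1{2P}.
$$
Thus, with probability greater than $1-2/P$, both $(h,u)$ and $(h-u,u)$ serve $x$. The first labeling has $h-u$ as a negative prototype, and the second has $h-\mathbf e$ as one. Chaining the two inequalities, and using (S1) for the first labeling, gives
$$
D(x^{(j)},h^{(i)})<D\big(x^{(j)},(h-\mathbf e)^{(i)}\big)\quad\text{and}\quad D(x^{(j)},h^{(i)})<D(x^{(j)},x'^{(j)})\tag{3}
$$
for all $x'\ne x$ in the row of $x$. Statement (3) does not involve $u$. So for each $i<j$ and $h\in B$, it fails for less than a $2/P$ fraction of $x\in B$.

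**Choosing the array.** Since $T$ divides $M$, we can cut each row into blocks of $T$ consecutive points. Choose one block of $B$ uniformly and independently for each level. Consider the quadruples $(i,j,h,x)$ with $i<j$, $h$ in block $i$ and $x$ in block $j$. The expected number that violate (3) is less than $\binom{L+1}2T^2\cdot2/P<1$, so some choice has no violation. Let $p_{j,t}$ be the image of the $t$-th point of block $j$ at level $j$. Then (3) gives (A2) and (A1). ∎

### 5.3 Dimension Bound

**Lemma 16 (Arrays need dimension).** The space $\mathbb R^k$ contains no $(1,3^k+1)$-array and no $(k+1,24k^4)$-array.

*Proof.* Move $p_{0,1}$ to the origin. Let $p,q$ be distinct points of one level $j\ge1$, with $\|p\|\le\|q\|$. By (A1), $\|p-q\|>\|q\|$. Hence $p\ne0$ and
$$
\frac{\langle p,q\rangle}{\|p\|\|q\|}<\frac{\|p\|}{2\|q\|}\le\frac12.\tag{4}
$$
The normalized points of the level are therefore more than $1$ apart. Comparing volumes gives $T\le3^k$, which is the first statement. Now suppose $L=k+1$ and $T=24k^4$.

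**Each level has few scales.** Consider $\ell$ unit vectors in $\mathbb R^k$ whose Gram matrix $G$ has off-diagonal entries at most $\alpha=1/(2k)$. We have $\sum G_{st}^2\ge\ell^2/k$ and $\sum G_{st}\ge0$. The off-diagonal terms of the following sum are nonpositive, so
$$
\frac{\ell^2}{2k}\le\sum_{s,t}(G_{st}-\alpha)(G_{st}+1)\le2\ell.
$$
Thus $\ell\le4k$.

Cover the norms in a level $i\ge1$ by intervals $[r,kr]$, each starting at the least norm not yet covered. The starting norms differ pairwise by factors greater than $k$. By (4) and the preceding bound, there are at most $4k$ intervals. Hence one interval $[r_i,kr_i]$ contains the norms of at least $6k^3$ points. List these points in increasing order of their index, and call the list $H_i$.

**Each level adds a direction.** For $i=L,L-1,\dots,1$, we choose distinct $x_i,x_i'\in H_i$ so that the vectors $v_i=x_i-x_i'$ satisfy
$$
|\langle v_i,v_j\rangle|<\tfrac1k\|v_i\|\|v_j\|\qquad\text{for all }j>i.\tag{5}
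$$
The choice for $i=L$ is arbitrary. For smaller $i$, and for each $j>i$ and $x\in\{x_j,x_j'\}$, define
$$
F_x(h)=\frac{\|x-h\|^2-\|x\|^2}{\|v_j\|},\qquad h\in H_i.
$$
By (A1), both $\|x-h\|$ and $\|x\|$ are less than $\|v_j\|$. Therefore $|F_x(h)|\le2\|h\|\le2kr_i$. By (A2), $F_x$ is monotone along $H_i$, so its total variation is at most $4kr_i$.

There are at most $2k$ such functions and more than $4k^3$ consecutive pairs in $H_i$. Some consecutive pair $x_i,x_i'$ therefore has $\sum_x|F_x(x_i)-F_x(x_i')|<2r_i/k$. For every $j>i$,
$$
\frac{2|\langle v_i,v_j\rangle|}{\|v_j\|}=\big|F_{x_j}(x_i)-F_{x_j}(x_i')-F_{x_j'}(x_i)+F_{x_j'}(x_i')\big|<\frac{2r_i}k.
$$
Since $\|v_i\|>r_i$ by (A1), this proves (5).

**Conclusion.** By (5), the Gram matrix of the $k+1$ normalized vectors $v_i$ is strictly diagonally dominant, and so nonsingular. This is impossible in $\mathbb R^k$. ∎

*Proof of Theorem 12.* Item 1 was shown above. Lemmas 15 and 16 give Item 2 for either choice of $(L,T)$. For $(k+1,24k^4)$, we have $M=O(n_0k^{20})$, so $|V|=O(n_0^3k^{61})$. For $(1,3^k+1)$, the radius is $O(\log M)=O(k+\log n_0)$. ∎

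## 6 Discussion

### 6.1 Related Work

**Hyperbolic representations.** The closest work is that of Rawal and Vishwanath (2026), who posed the question studied here. Other comparisons with Euclidean space concern distortion (Sala et al., 2018; Kratsios et al., 2023) or the margin lost to crowding in fixed dimension (Chen et al., 2026). Theorem 12 bounds the error itself, for all Euclidean representations up to polynomial dimension.

**Lipschitz learning.** Generalization bounds in a given metric are due to von Luxburg and Bousquet (2004) and Gottlieb et al. (2014), among others. Ashlagi et al. (2026) characterize learnability of the full Lipschitz class and show that linear embeddings are not universal for margin learning. Corollary 7 instead optimizes over the metric. It is a counterpart, for Lipschitz classifiers, of the limits on embeddings into halfspaces found by Ben-David et al. (2002).

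**Spanning trees and condensation.** Flattening a spanning tree by depth-first search, as in Lemma 3, is standard in online prediction on graphs (Herbster et al., 2008; Cesa-Bianchi et al., 2013). The quantity $\operatorname{alt}(\mathcal G)$ is the spanning path crossing number of Chazelle and Welzl (1989). The centers in Theorem 6 are the relaxed selective subset of Flores-Velazco and Mount (2019). What we add is the converse (1), which shows that flattening loses only a constant factor against the original metric for every target.

**Neighbors and dimension.** The first statement of Lemma 16 is the cone argument of Stone (1977), and its count of scales uses the polynomial method for spherical codes (Delsarte et al., 1977). Linear dimension lower bounds are known for preserving all distance comparisons of a general metric (Bilu and Linial, 2005; Chatziafratis and Indyk, 2023). Tabaghi et al. (2020) use spherical packing to distinguish space forms by such comparisons. A learner need not preserve any particular comparison, and Lemma 15 supplies the link from prediction error to comparisons.

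### 6.2 Summary

For the Lipschitz classifier, neither exponential volume growth nor low distortion explains a statistical advantage. A line competes with every geometry in the distribution-free setting, and with a tree on every task. The advantage we exhibit has another source. A few hyperbolic points can be the nearest neighbors of arbitrarily many others, and this can recur at arbitrarily many levels, each of which costs Euclidean space a new dimension.

Apart from Proposition 10, our results concern noiseless binary labels. Appendix B.2 extends Theorem 6 to competitors that use a fixed Lipschitz budget, but we do not treat data-dependent soft margins. In Theorem 12 the hard task may depend on the Euclidean representation. The best exponent, and whether $\mathbb H^2$ or $\mathbb H^3$ suffices, remain open.

## Appendix A. Fixed-Distribution Details

We prove Theorem 8. Points of zero mass can be placed anywhere, so assume $\mu$ has full support. Write $\bar\varepsilon_q=\frac1q\sum_{t\le q}\varepsilon_t$.

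### A.1 One Sample Size

Fix an integer $q\ge1$. Draw $\tau$ uniformly from $[q]$, and draw $Z_1,\dots,Z_\tau$ independently from $\mu$. Build a tree on $[\tau]$ by attaching each $s\ge2$ to an earlier index whose site is nearest to $Z_s$. Assign each $v\in V$ to the index of its nearest site. Break all ties by the least index. Order $V$ by the preorder of the assigned indices, arbitrarily within an index. This construction does not use $g$.

Label index $s$ by $g(Z_s)$, and let $h(v)$ be the label of the index of $v$. The edge above $s$ is cut only if the first $s-1$ sites misclassify $Z_s$, which has probability $\varepsilon_{s-1}$. Likewise, $h(v)\ne g(v)$ only if the $\tau$ sites misclassify $v$. By Lemma 3,
$$
\mathbb E\operatorname{ch}(h)\le2q\bar\varepsilon_q,\qquad\mathbb E\mu(g\ne h)\le\bar\varepsilon_q.\tag{6}
$$
Lemma 4 with $q=n$ proves Item 1. ∎

### A.2 All Sample Sizes

**Balanced partitions.** Start from the order above. Make each point of mass at least $1/q$ a cell. Cut the remaining points into consecutive runs, closing a run when its mass reaches $1/q$. Every run has mass less than $2/q$, and at most one cell has mass less than $1/q$.

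For a partition $\Pi$, let $\iota(\Pi)=\Pr[g(X)\ne g(X')]$, where $X\sim\mu$ and $X'$ is drawn afresh from $\mu$ conditioned on the cell of $X$. The labeling $h$ is nonconstant on at most $\operatorname{ch}(h)$ runs. By (6), our partition satisfies
$$
\mathbb E\,\iota(\Pi)\le2\,\mathbb E\mu(g\ne h)+\tfrac2q\,\mathbb E\operatorname{ch}(h)\le6\bar\varepsilon_q.
$$
Take such a partition $\Pi_j$ for each $q=2^j$, $0\le j\le J$, where $2^{-J}\le\min_v\mu(v)$. Then $\Pi_0=\{V\}$, and $\Pi_J$ consists of singletons.

**Linking the partitions.** Condition on the partitions. For each $j$ and $E\in\Pi_j$, independently draw a representative $z_{j,E}$ from $\mu$ conditioned on $E$. For $j\ge1$, let the parent of $(j,E)$ be the cell of $\Pi_{j-1}$ that contains $z_{j,E}$. This gives a tree with leaf set $V$. Let $\psi$ be its preorder on the leaves, and label $(j,E)$ by $g(z_{j,E})$.

By downward induction on $j$, the ancestor at level $j$ of a leaf $X\sim\mu$ is $E$ with probability $\mu(E)$. This event depends only on $X$ and the representatives at levels greater than $j$. It is therefore independent of the event that the edge from $(j,E)$ to its parent is cut. Let $\pi_{j,E}$ be the probability of the latter event. If $E$ is chosen with probability $\mu(E)$, then $z_{j,E}$ has law $\mu$. Hence $\sum_E\mu(E)\pi_{j,E}=\iota(\Pi_{j-1})$.

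**Counting changes.** Take $n+1$ independent leaves. The expected number of cut edges between levels $j$ and $j-1$ on their root paths is at most
$$
\sum_{E\in\Pi_j}\min\{1,(n+1)\mu(E)\}\,\pi_{j,E}\le\min\{2^j,n+1\}\big(\iota(\Pi_{j-1})+2^{-j}\big).
$$
The term $2^{-j}$ accounts for the one possible cell of mass below $2^{-j}$. Lemmas 3 and 4 now give
$$
\mathbb E\operatorname{err}_n(\psi;\mu,g)\le4\sum_{j\ge1}\min\Big\{\frac{2^j}{n+1},1\Big\}\big(6\bar\varepsilon_{2^{j-1}}+2^{-j}\big).
$$
Under the hypothesis of Item 2, $\bar\varepsilon_q\le(A/q)^\alpha/(1-\alpha)$ and $1/q\le(A/q)^\alpha$. Splitting the sum at $2^j=n+1$ leaves two geometric series, each $O_\alpha((A/n)^\alpha)$. ∎

## Appendix B. Learning with a Lipschitz Budget

### B.1 Proof of Proposition 10

**Clusters.** The support at depth $i$ consists of $m$ clusters, one for each value of $v_i$. Put $\omega=(m-1)/(q-1)\le\beta/16$. Each cluster has diameter at most $\omega q^{-i}$, so a feasible function varies on it by at most $\beta/4$. Distinct clusters are at least $(1-\omega)q^{-i}\ge q^{-i}/2$ apart. A feasible function can therefore be reset to $\pm1$ on one cluster, kept on the others, and extended piecewise linearly without exceeding the budget $4q^i$.

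**Concentration.** Fix a depth and a cluster, with noiseless label $\sigma$. An example falls there with probability $p=1/(mR)$. Let $Y$ be the observed label. The variable equal to $\sigma Y-\beta/2$ on such examples, and to zero otherwise, has mean $p\beta/2$, absolute value at most $3/2$, and second moment at most $9p/4$. By Bernstein's inequality, its sum over the sample is positive except with probability $\exp(-cnp\beta^2)$. By a union bound, with probability at least $1-\delta$, all $mR$ clusters are sampled and have empirical mean of $\sigma Y$ greater than $\beta/2$.

**Minimizers.** The absolute loss is $1-Yf$. Suppose $\sigma f_i\le0$ at some point of a cluster. Since $f_i$ varies by at most $\beta/4$ there, the empirical mean of $Yf_i$ on the cluster is at most $\beta/4$. Resetting $f_i$ to $\sigma$ raises this mean above $\beta/2$, which contradicts minimality. ∎

### B.2 Fixed Budgets Do Not Beat the Line

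Consider a learner that fixes $\Lambda$ in advance and minimizes the empirical absolute loss over $\Lambda$-Lipschitz functions into $[-1,1]$. As in uniform convergence bounds, charge it the classification error of its worst minimizer.

**Proposition 17.** For all $\phi,g,n$ and $\Lambda$, the supremum over $\mu$ of this learner's expected error is at least $\frac12\sup_\mu\operatorname{err}_n(\phi;\mu,g)$. Hence Theorem 6 holds with this learner on the right side and constant $70$.

*Proof.* Assume $g$ is nonconstant, and let $\gamma$ be the least distance between opposite labels.

If $\Lambda\gamma\le1$, let $\mu$ be uniform on a closest opposite pair. For any sample, let $\sigma$ be a majority label. One minimizer takes the value $\sigma$ at the point with that label and $\sigma(1-\Lambda\gamma)$ at the other. Its error is $1/2$.

If $\Lambda\gamma>1$, take any minimizer. Replace it by the pointwise median of $0$ and the largest and smallest $\Lambda$-Lipschitz extensions of its sample values. This is again a minimizer, and it vanishes at distance at least $1/\Lambda$ from the sample. It is therefore correct only at points less than $\gamma$ from the sample, where the Lipschitz classifier is also correct. ∎
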